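# Implicit Regularization of Random Feature Models from One Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot, Şimşek, Spadaro, Hongler and Gabriel (2020) proved that the average predictor of a Gaussian Random Feature (RF) model with $P$ features and ridge $\lambda$ lies within $\mathcal O(1/P)$ of a Kernel Ridge Regression (KRR) predictor with an *effective ridge* $\tilde\lambda>\lambda$. We give a short proof of this theorem. One Gaussian integration by parts yields an exact identity, which we evaluate on two test functions. The argument needs no concentration inequality, no leave-one-out expansion and no stability analysis of a fixed point equation. It holds for every dataset size and every $P$, and gives the explicit constant $(\tilde\lambda/\lambda)^{3/2}$. Finally, we recover the variance theorem of the same authors from the same identity.

## 1 Introduction

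This paper revisits the implicit regularization of Random Feature models. Replacing a kernel by finitely many random features adds noise to the predictor, and it also shifts its mean. For Gaussian features, Jacot et al. (2020, Theorem 4.1) showed that this shift amounts to an increase of the ridge, up to an error of order $1/P$. Their bound is non-asymptotic, and its constant depends on the Gram matrix only through its normalized trace.

Results of this kind are usually proved in three stages. One shows that the trace of a resolvent concentrates around its mean, that this mean nearly solves a fixed point equation, and that near-solutions are close to the true solution. We bypass these stages by comparing the random trace directly with its deterministic target. The mean square of their difference satisfies an exact equation in which the only troublesome term has a favorable sign.

### 1.1 Contributions

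Let $A$ be the random matrix that maps the labels to the RF predictions on the training set, and let $\tilde A$ be its counterpart for KRR with ridge $\tilde\lambda$.

- We derive an exact formula for $\mathbb E[h(\tilde A-A)]$, where $h$ is a scalar function of the features.
- Taking $h=\operatorname{Tr}A-\operatorname{Tr}\tilde A$ and then $h=1$, we obtain the theorem of Jacot et al. at full strength. Besides the formula, we only complete a square and use the Cauchy–Schwarz inequality.
- The resulting constant is explicit. When there are more features than data points, it stays bounded as $\lambda\searrow0$, whereas the original one diverges.
- Two further choices of $h$ give their second theorem, on the variance of the predictor.

### 1.2 Related works

**Leave-one-out proofs.** The original proof uses the Sherman–Morrison formula, Burkholder's inequality, Wick expansions of quadratic forms, the study of a fixed point in a complex cone, and a bootstrap from the rate $P^{-1/2}$ to $P^{-1}$. We keep its elementary first and last steps, namely the reduction to $\mathbb E[A]$ and the final Cauchy–Schwarz inequality, and replace everything in between.

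Chouard (2022) extends the effective ridge phenomenon to non-Gaussian features by concentration of measure and a contraction argument. His resolvent estimate has order $P^{-1/2}$ in Frobenius norm and assumes a covariance of bounded operator norm. Related estimates are due to Dereziński et al. (2020), Defilippis et al. (2024), and Stark and Dörnemann (2026). All of these works cover distributions that we do not treat.

**Gaussian calculus.** The shortest earlier route known to us combines integration by parts with the Poincaré inequality, and then analyzes a perturbed fixed point equation (Pastur, 2005; Hachem et al., 2008; see Zhuang et al., 2026, for a recent instance). It can be adapted to the present theorem. Our proof uses only the first of these three ingredients. The integration by parts itself is classical: equation (7) below is a form of the Stein–Haff identity (Haff, 1979). Its trace, for $h=1$, is computed in the short proof of the Ledoit–Péché formula by Benaych-Georges (2022), which then proceeds by Gaussian concentration.

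**Testing an identity against its own error.** Bounding a variance by integrating by parts against a centered resolvent trace goes back at least to Khorunzhy, Khoruzhenko and Pastur (1996). A similar principle underlies Stein's method for concentration (Chatterjee, 2007). Our contribution is to center at the effective dimension of the KRR model instead of at the unknown mean. Positivity then gives concentration and location in a single inequality, with no condition on $\lambda>0$ or $P$. We have not found this argument in the literature.

### 1.3 Outline

- Section 2 defines the two predictors and the effective ridge.
- Section 3 reduces the problem to $\mathbb E[A]$ (Proposition 3.1) and proves the identity (Lemma 3.2).
- Section 4 states and proves the main theorem (Theorem 4.1).
- Section 5 states the variance theorem (Theorem 5.1). Its proof is in the Supplementary Material and is not needed for Theorem 4.1.
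- Section 6 concludes.

## 2 Setup

Fix data points $X=(x_1,\dots,x_N)$, labels $y\in\mathbb R^N$, a positive definite kernel $K(\cdot,\cdot)$ and a ridge $\lambda>0$. Without arguments, $K$ denotes the Gram matrix $K(X,X)$. As in Jacot et al., it is invertible, with eigenvalues $d_1,\dots,d_N>0$. We set
$$\gamma=P/N,\qquad T=\tfrac1N\operatorname{Tr}K,\qquad \|y\|_{K^{-1}}=(y^TK^{-1}y)^{1/2}.$$

**Definition 2.1 (Random Feature Predictor).** Let $f^{(1)},\dots,f^{(P)}$ be independent centered Gaussian processes with covariance $K(\cdot,\cdot)$, and let $F_{ij}=f^{(j)}(x_i)/\sqrt P$. Then
$$\hat f^{(RF)}_{\lambda,\gamma}(x)=\frac1{\sqrt P}\sum_{j=1}^P\hat\theta_jf^{(j)}(x),\qquad \hat\theta=F^T(FF^T+\lambda I)^{-1}y .$$

**Definition 2.2 (Kernel Predictor).** For $t>0$, let $\hat f^{(K)}_t(x)=K(x,X)(K+tI)^{-1}y$.

**Definition 2.3 (Effective Ridge).** The effective ridge $\tilde\lambda$ is the positive solution of
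$$\tilde\lambda=\lambda+\frac{\tilde\lambda}{\gamma}\frac1N\sum_{i=1}^N\frac{d_i}{\tilde\lambda+d_i}.\tag{1}$$

After division by $\tilde\lambda$, the right side of (1) decreases strictly and continuously from $\infty$ to $0$. Hence the solution exists and is unique. Equation (1) also shows that $\lambda<\tilde\lambda\le\lambda+T/\gamma$.

### 2.1 Additional Notation

A scalar added to a matrix stands for a multiple of $I$, and $\|\cdot\|$ is the Euclidean or operator norm. On the random side, let
$$Q=\lambda(FF^T+\lambda)^{-1},\qquad A=I-Q .$$
These symmetric matrices commute and have eigenvalues in $[0,1]$, so $\|AQ\|\le\frac14$. They satisfy
$$FF^TQ=\lambda A,\qquad \mathrm dA=-\mathrm dQ=\tfrac1\lambda\,Q\,(\mathrm dF\,F^T+F\,\mathrm dF^T)\,Q.\tag{2}$$
For a scalar function $h(F)$, we write $\nabla h$ for the $N\times P$ matrix of its partial derivatives. If $S$ is symmetric, (2) gives
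$$\mathrm dh=\operatorname{Tr}(S\,\mathrm dA)\quad\Longrightarrow\quad \nabla h\,F^T=\tfrac2\lambda QSQFF^T=2QSA.\tag{3}$$

On the deterministic side, let
$$\tilde A=K(K+\tilde\lambda)^{-1},\qquad M_{\tilde\lambda}=K(K+\tilde\lambda)^{-2},\qquad \rho=\tilde\lambda/\lambda,\qquad V=\tfrac\rho P\tilde A .$$
Finally, put $\Delta=\operatorname{Tr}A-\operatorname{Tr}\tilde A$. Equation (1) says that $\operatorname{Tr}\tilde A=P-P/\rho$, so
$$P-\operatorname{Tr}A=P/\rho-\Delta,\qquad \operatorname{Tr}V=\rho-1.\tag{4}$$

## 3 First Observations

We begin with the reduction to the training set, which is due to Jacot et al.

**Proposition 3.1.** *Fix $x$ and let $w=K^{-1}K(X,x)$. Then $w^TKw\le K(x,x)$, and*
$$\mathbb E\big[\hat f^{(RF)}_{\lambda,\gamma}(x)\mid F\big]=w^TAy,\qquad \operatorname{Var}\big(\hat f^{(RF)}_{\lambda,\gamma}(x)\mid F\big)\le\frac{\|\hat\theta\|^2}{P}K(x,x).$$

*Proof.* The variables $\xi_j=f^{(j)}(x)-\sum_iw_if^{(j)}(x_i)$ are i.i.d. and centered, with variance $K(x,x)-w^TKw\ge0$. They are jointly Gaussian with $F$ and uncorrelated with it, hence independent of it. Since $F\hat\theta=Ay$, the predictor equals $w^TAy+P^{-1/2}\sum_j\hat\theta_j\xi_j$. ∎

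The only tool we quote is Gaussian integration by parts (Stein, 1981). Let $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, and let $g:\mathbb R^N\to\mathbb R^N$ be $C^1$, with $g$ and its Jacobian $Jg$ polynomially bounded. Then
$$\mathbb E[z\,g(z)^T]=\Sigma\,\mathbb E[Jg(z)^T].\tag{5}$$

**Lemma 3.2.** *Let $h(F)$ be a real $C^1$ function, with $h$ and $\nabla h$ polynomially bounded. Then*
$$\mathbb E\big[h\,(\tilde A-A)\big]=V\,\mathbb E\big[\big(h\,(\Delta+A)-\nabla h\,F^T\big)Q\big].\tag{6}$$

*Proof.* The columns $F_1,\dots,F_P$ of $F$ are independent with law $\mathcal N(0,K/P)$. By (2), the Jacobian of $F_j\mapsto QF_j$ is the symmetric matrix
$$Q-\tfrac1\lambda(F_j^TQF_j)\,Q-\tfrac1\lambda QF_jF_j^TQ,$$
and the sum of these matrices over $j$ is $(P-\operatorname{Tr}A-A)Q$. We have $\lambda hA=\sum_jF_j(hQF_j)^T$, so applying (5) to each column gives
$$\lambda\,\mathbb E[hA]=\frac KP\,\mathbb E\big[h\,(P-\operatorname{Tr}A-A)Q+\nabla h\,F^TQ\big].\tag{7}$$
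Multiply by $\rho$, substitute (4) and rearrange:
$$\mathbb E\big[h\,(KQ-\tilde\lambda A)\big]=\frac{\rho K}P\,\mathbb E\big[\big(h\,(\Delta+A)-\nabla h\,F^T\big)Q\big].$$
Now $KQ-\tilde\lambda A=(K+\tilde\lambda)(\tilde A-A)$. Multiplying on the left by $(K+\tilde\lambda)^{-1}$ gives (6). ∎

## 4 Average Predictor

**Theorem 4.1.** *For all $N,P\ge1$, all $\lambda>0$ and all $x$,*
$$\Big|\mathbb E\big[\hat f^{(RF)}_{\lambda,\gamma}(x)\big]-\hat f^{(K)}_{\tilde\lambda}(x)\Big|\;\le\;\frac{\rho^{3/2}}P\sqrt{K(x,x)}\,\sqrt{y^TM_{\tilde\lambda}y}\;\le\;\frac{c\,\sqrt{K(x,x)}\,\|y\|_{K^{-1}}}P,$$
*where $\tilde\lambda>\lambda$ is the unique positive solution of (1), $\rho=\tilde\lambda/\lambda$, and $c=\big(1+\frac T{\gamma\lambda}\big)^{3/2}$.*

The outer inequality is Theorem 4.1 of Jacot et al., with an explicit constant depending only on $\lambda$, $\gamma$ and $T$.

*Proof.* **Take $h=\Delta$.** By (3), $\nabla\Delta\,F^T=2QA$. The trace of (6) is therefore
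$$\mathbb E[\Delta^2]=\mathbb E\operatorname{Tr}\big[V\,(2QA-\Delta A-\Delta^2)\,Q\big].$$
On an eigenvector of $A$ with eigenvalue $a\in[0,1]$, the symmetric matrix $(2QA-\Delta A-\Delta^2)Q$ has eigenvalue
$$\Big(2a(1-a)+\tfrac{a^2}4-\big(\Delta+\tfrac a2\big)^2\Big)(1-a)\le\tfrac34 .$$
Since $V$ is positive definite with trace $\rho-1$, it follows that
$$\mathbb E[\Delta^2]\le\tfrac34(\rho-1).\tag{8}$$

**Take $h=1$.** Then (6) reads
$$\tilde A-\mathbb E[A]=VB,\qquad\text{where } B=\mathbb E[(\Delta+A)Q].$$
By (8) and the Cauchy–Schwarz inequality,
$$\|B\|\le\mathbb E|\Delta|+\tfrac14\le\sqrt{\tfrac34(\rho-1)}+\tfrac14\le\sqrt{\tfrac34+\tfrac1{16}}\,\sqrt\rho\le\sqrt\rho .$$

**Conclude.** The matrices $V$, $B$ and $VB$ are all symmetric, so $B$ commutes with $V$. It therefore commutes with $K$, which has the same eigenspaces as $V$. Since $\hat f^{(K)}_{\tilde\lambda}(x)=w^T\tilde Ay$, Proposition 3.1 gives
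$$\hat f^{(K)}_{\tilde\lambda}(x)-\mathbb E\big[\hat f^{(RF)}_{\lambda,\gamma}(x)\big]=w^TVBy=\frac\rho P\,\big(K^{1/2}w\big)^T\,B\,\big(K^{1/2}(K+\tilde\lambda)^{-1}y\big).\tag{9}$$
The vector to the left of $B$ has norm at most $\sqrt{K(x,x)}$, and the one to its right has norm $\sqrt{y^TM_{\tilde\lambda}y}$. This proves the first inequality. The second follows from $M_{\tilde\lambda}\preceq K^{-1}$ and $\rho\le1+T/(\gamma\lambda)$. ∎

*Remark.* The order $1/P$ is attained. Let $P\to\infty$ with the data and $\lambda$ fixed. Then $\rho\to1$ and $FF^T\to K$ in probability, so (8) and bounded convergence give $B\to\lambda K(K+\lambda)^{-2}$. Hence $P$ times the difference in (9) tends to $\lambda K(x,X)K(K+\lambda)^{-3}y$. This agrees with the fixed-$N$ expansion of Kim (2026, Section 5.4).

### 4.1 Effective Dimension

Let $\mathcal N(t)=\sum_id_i/(t+d_i)$ be the effective dimension of KRR with ridge $t$. Inequality (8) says that the effective dimension $\operatorname{Tr}A$ of the RF model is within $\mathcal O(\sqrt{\rho-1})$ of $\mathcal N(\tilde\lambda)$ in root mean square. The effective dimension also controls $\rho$, because
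$$1/\rho=1-\mathcal N(\tilde\lambda)/P\;\ge\;1-\mathcal N(\lambda)/P\;\ge\;1-1/\gamma .$$
This has two consequences for the constant in Theorem 4.1:

- If $P\ge2\mathcal N(\lambda)$, then $\rho^{3/2}<3$.
- If $\gamma>1$, then $\rho^{3/2}\le(\gamma/(\gamma-1))^{3/2}$ for every kernel and every ridge.

For $\gamma\le1$, our constant diverges as $\lambda\searrow0$, as the original one does.

### 4.2 Risk of the Average Predictor

Let $L(f)=\mathbb E_{\mathcal D}[(f(x)-f^*(x))^2]$ be the risk for a test distribution $\mathcal D$ and a target $f^*\in L^2(\mathcal D)$. The comparison of risks follows as in the original paper.

**Corollary 4.2.** *Suppose that $\mathbb E_{\mathcal D}[K(x,x)]<\infty$, and let $\varepsilon=c\sqrt{\mathbb E_{\mathcal D}[K(x,x)]}\,\|y\|_{K^{-1}}/P$. Then*
$$\Big|L\big(\mathbb E[\hat f^{(RF)}_{\lambda,\gamma}]\big)-L\big(\hat f^{(K)}_{\tilde\lambda}\big)\Big|\le\varepsilon\Big(2\sqrt{L\big(\hat f^{(K)}_{\tilde\lambda}\big)}+\varepsilon\Big).$$

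*Proof.* By Theorem 4.1, the two functions are within $\varepsilon$ of each other in $L^2(\mathcal D)$. The square roots of their risks therefore differ by at most $\varepsilon$. ∎

## 5 Variance

Identity (6) also controls the fluctuations of the predictor. The next statement is Theorem 5.1 of Jacot et al., where $\hat y=Ay$.

**Theorem 5.1.** *For some $c_1,c_2,c_3$ determined by $\lambda$, $\gamma$ and $T$,*
$$\operatorname{Var}\big(K(x,X)K^{-1}\hat y\big)\le\frac{c_1K(x,x)\|y\|^2_{K^{-1}}}P,\tag{10}$$
$$\Big|\mathbb E\|\hat\theta\|^2-\partial_\lambda\tilde\lambda\;y^TM_{\tilde\lambda}y\Big|\le\frac{c_2\|y\|^2_{K^{-1}}}P,\tag{11}$$
$$\operatorname{Var}\big(\hat f^{(RF)}_{\lambda,\gamma}(x)\big)\le\frac{c_3K(x,x)\|y\|^2_{K^{-1}}}P.\tag{12}$$

The proof is given in the Supplementary Material. It takes for $h$ first an entry of $\tilde A-A$, and then $\lambda\,\partial_\lambda\Delta$.

## 6 Conclusion

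We have derived the implicit regularization of Gaussian RF models from the single identity (6). Equation (1) is exactly the condition under which the scalar $\Delta$ on the right of (6) is minus the trace of the matrix $\tilde A-A$ on the left. This allows the identity to bound its own error term, and no approximate fixed point equation ever arises. The argument relies on Gaussian features and, like the original theorem, does not cover the ridgeless underparameterized limit.

# Supplementary Material

## A Proof of Theorem 5.1

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $C$ denotes constants that depend only on $\lambda,\gamma,T$ and may change from line to line. In particular $\rho$, $\tilde\lambda$ and, by (8), $\|\Delta\|_2$ are at most $C$.

After an orthogonal change of basis applied to $F$, $y$ and $w$, we may assume that $K=\operatorname{diag}(d_i)$. Then $V=\operatorname{diag}(v_i)$, and
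$$v_i=\frac{\tilde\lambda\,d_i}{P\lambda\,(d_i+\tilde\lambda)}\le\frac{C\min(1,d_i)}P,\qquad d_i\le NT=\frac{PT}\gamma.\tag{13}$$
Let $H=\tilde A-A$. Changing the sign of row $k$ of $F$ preserves the law of $F$. It changes the sign of $H_{ij}$ when exactly one of $i,j$ equals $k$, and fixes the other entries. Hence $\mathbb E[H]$ is diagonal, and the entries $H_{ij}$ with $i<j$ are orthogonal in $L^2$ to each other and to the diagonal entries.

This symmetry, and the deduction of (10) from an entrywise bound of order $d_i/(Pd_j)$, follow Jacot et al. The estimates themselves all come from (6).

### A.1 Variance of the predicted labels

**Lemma A.1.** *For all $i,j$, we have $\|Q_{jj}\|_2\le C/d_j$ and $\mathbb E[H_{ij}^2]\le Cd_i/(Pd_j)$.*

*Proof.* Take $h=H_{ij}$. By (3), $-\nabla h\,F^T=Q(e_ie_j^T+e_je_i^T)A$, so the $(i,j)$ entry of (6) is
$$\mathbb E[H_{ij}^2]=v_i\,\mathbb E\big[H_{ij}\big(\Delta Q_{ij}+(AQ)_{ij}\big)+Q_{ii}(AQ)_{jj}+Q_{ij}(AQ)_{ij}\big].$$
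Since $0\preceq AQ\preceq Q\preceq I$, both $|Q_{ij}|$ and $|(AQ)_{ij}|$ are at most $\sqrt{Q_{ii}Q_{jj}}$. Moreover $H_{ij}=Q_{ij}$ if $i\ne j$, and $|H_{ij}|\le1$ if $i=j$. In both cases,
$$\mathbb E[H_{ij}^2]\le v_i\,\mathbb E\big[(|\Delta|+3)Q_{jj}\big]\le Cv_i\|Q_{jj}\|_2.\tag{14}$$
Let $s=\|Q_{jj}\|_2$. Since $Q_{jj}=\tilde\lambda/(d_j+\tilde\lambda)+H_{jj}$, the case $i=j$ gives
$$s\le\frac{\tilde\lambda}{d_j}+\sqrt{\frac{Cs}P}\le\frac{\tilde\lambda}{d_j}+\frac s2+\frac C{2P}.$$
By (13), $1/P\le C/d_j$, so $s\le C/d_j$. Substituting this and $v_i\le Cd_i/P$ into (14) proves the second claim. ∎

*Proof of (10).* By orthogonality, Lemma A.1 and the Cauchy–Schwarz inequality,
$$\begin{aligned}\operatorname{Var}(w^TAy)\le\mathbb E[(w^THy)^2]&\le\Big(\sum_i|w_iy_i|\,\|H_{ii}\|_2\Big)^2+2\sum_{i\ne j}w_i^2y_j^2\,\mathbb E[H_{ij}^2]\\&\le\frac CP\Big(\sum_id_iw_i^2\Big)\Big(\sum_j\frac{y_j^2}{d_j}\Big).\end{aligned}$$
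The first sum is at most $K(x,x)$ by Proposition 3.1, and the second is $\|y\|_{K^{-1}}^2$. ∎

### A.2 Norm of the parameters

*Proof of (11).* Equation (1) expresses $\lambda$ as a smooth function of $\tilde\lambda$, with derivative
$$1-\tfrac1P\operatorname{Tr}(\tilde A^2)\ge1-\tfrac1P\operatorname{Tr}\tilde A=1/\rho .$$
Thus $\tilde\lambda$ is smooth in $\lambda$, and $0<\partial_\lambda\tilde\lambda\le\rho$. Let a dot denote $\lambda\partial_\lambda$ at fixed $F$. Then
$$\dot Q=-\dot A=AQ,\qquad \dot H=AQ-\lambda\,\partial_\lambda\tilde\lambda\,M_{\tilde\lambda},\qquad \frac{\dot v_i}{v_i}=-1+\frac{\partial_\lambda\tilde\lambda}\rho\,\frac{d_i}{d_i+\tilde\lambda}\in[-1,0].$$
Since $\lambda\|\hat\theta\|^2=y^TAQy$, the left side of (11) equals $|y^T\mathbb E[\dot H]y|/\lambda$. The matrix $\mathbb E[\dot H]$ is diagonal by the sign symmetry. It therefore suffices to show that $|\mathbb E\dot H_{ii}|\le C/(Pd_i)$.

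Let $Z=V(\Delta+A)Q$. The product rule gives $\dot Z_{ii}=v_i\dot\Delta\,Q_{ii}+r_i$, where
$$r_i=\dot v_i\,(\Delta Q+AQ)_{ii}+v_i\,\big(\Delta AQ+AQ(A-Q)\big)_{ii},\qquad |r_i|\le2v_i(|\Delta|+1)Q_{ii}.$$
Let $h$ be as in Lemma 3.2 and not depend on $\lambda$, and suppose that $h$ and $Y=\nabla h\,F^T$ are bounded. The integrands in (6) and their $\lambda$-derivatives are then bounded, locally uniformly in $\lambda$. Differentiating (6) gives
$$\mathbb E[h\dot H]=\mathbb E[h\dot Z]-\mathbb E[\dot VYQ+VYAQ].\tag{15}$$

First take $h=\dot\Delta$, frozen at the value of $\lambda$ under consideration. Up to an additive constant, $h=\operatorname{Tr}(A^2-A)$. So (3) gives $Y=2Q(A-Q)A$, and $\|Y\|\le\frac12$. The trace of (15) is
$$\mathbb E\big[\dot\Delta^2\big(1+\operatorname{Tr}(VQ)\big)\big]=-\mathbb E\Big[\dot\Delta\sum_ir_i\Big]+\mathbb E\operatorname{Tr}(\dot VYQ+VYAQ).$$
Since $\operatorname{Tr}(VQ)\ge0$ and $\sum_iv_i=\rho-1$, we obtain
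$$\|\dot\Delta\|_2^2\le(\rho-1)\big(2\|\dot\Delta\|_2(\|\Delta\|_2+1)+1\big),$$
and hence $\|\dot\Delta\|_2\le C$.

Now take $h=1$ in (15). By (13) and Lemma A.1,
$$|\mathbb E\dot H_{ii}|\le v_i\big(\|\dot\Delta\|_2+2\|\Delta\|_2+2\big)\|Q_{ii}\|_2\le\frac C{Pd_i},$$
as required. ∎

### A.3 Variance of the predictor

*Proof of (12).* By Proposition 3.1 and the law of total variance,
$$\operatorname{Var}\big(\hat f^{(RF)}_{\lambda,\gamma}(x)\big)\le\operatorname{Var}(w^TAy)+\frac{K(x,x)}P\,\mathbb E\|\hat\theta\|^2 .$$
The first term is bounded by (10). For the second, (11) together with $\partial_\lambda\tilde\lambda\le\rho$ and $M_{\tilde\lambda}\preceq K^{-1}$ gives $\mathbb E\|\hat\theta\|^2\le(\rho+c_2)\|y\|_{K^{-1}}^2\le C\|y\|_{K^{-1}}^2$. ∎
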